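# The price of not labeling novelties

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised novelty detection (SSND), the learner sees a nominal sample and an unlabeled sample containing an unknown proportion $\pi>0$ of novelties. The optimal detectors are the same as when labeled novelties are available. We ask how much harder they are to learn.

We show that any supervised rule trained on $N$ examples of each class can be imitated from $n$ nominal and $n$ unlabeled points. If the rule meets a fixed false positive level on average, then with high probability our randomized detector meets that level, and its false negative rate exceeds the rule's average by at most $N/(\pi^2n)+1/(\pi\sqrt n)$, up to logarithmic factors. The distributions are arbitrary and the rule need not be close to optimal. The construction is not computationally efficient.

Consequently, on any model, a supervised rate $N^{-a}$ yields the SSND rate $(\pi^2n)^{-\min\{a/(1+a),\,1/2\}}$, up to logarithmic factors. For false positive levels at most $1/4$, we construct models on which this exponent cannot be improved. In particular, losing the labels can turn a square-root rate into a cube-root rate, but no slower power.

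## 1 Introduction

Blanchard et al. [2009] studied novelty detection from two independent i.i.d. samples. One is drawn from the nominal distribution $P_0$, and the other from the mixture

$$P_X=(1-\pi)P_0+\pi P_1,$$

where $P_1$ is the distribution of novelties. None of $P_0$, $P_1$ and $\pi$ is known. The goal is a small false negative rate at a prescribed false positive level $\alpha$. Their Theorem 1 shows that a detector with small regret for $P_0$ versus $P_X$ also has small regret for $P_0$ versus $P_1$, at the cost of a factor $1/\pi$. Distribution-free guarantees, such as those for VC classes, therefore pass to SSND with their rates unchanged.

Many supervised guarantees, however, exploit a property of $(P_0,P_1)$ that $(P_0,P_X)$ does not share. For example, a rule may learn a great deal from where novelties never occur, and mixing with $P_0$ fills in such regions. The reduction then gives no comparison between SSND and supervised learning. This paper provides that comparison.

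Our main result converts an arbitrary supervised rule into an SSND rule. It requires no margin, smoothness or separability condition, and no knowledge of $\pi$. The error of the supervised rule enters the bound with constant one. The result therefore applies to regret against any class of classifiers, even a class that contains no good detector. For fixed $\alpha$, matching a rule trained on $N$ examples per class to within $\varepsilon$ takes

$$n\approx\pi^{-2}\left(N/\varepsilon+1/\varepsilon^2\right)$$

points of each kind, up to logarithmic factors. We show that both terms are needed in the worst case. The first is needed even when $P_0$ and $\pi$ are known, and the second can be forced by ignorance of $\pi$.

The main idea is to subtract almost all of the nominal component from the unlabeled sample, but not all of it. Full subtraction can have enormous variance when applied to a function of many observations. If a little contamination is left in, the subtraction becomes a contraction in $L^q$. The few nominal points that remain can then be located by exhaustive search, at a small statistical cost.

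Section 2 reviews earlier work, and Section 3 states the reduction. Section 4 develops its tools, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Related work

*Learning from positive and unlabeled examples:* Writing an expectation under the missing class as a signed combination of observable ones is a standard device [Denis, 1998, du Plessis et al., 2014]. Niu et al. [2016] use it to compare upper bounds for supervised and positive-unlabeled risk minimization. Coudray et al. [2022] and Mansouri and Ben-David [2025] give upper and lower bounds for VC classes. These works apply the device to functions of one observation. We apply it to the output of a whole learning rule.

*Generic reductions:* The closest published methods run a base learner on many candidate clean samples and select among its outputs. Hopkins et al. [2024] reduce agnostic to realizable learning in this way, under arbitrary distributional assumptions, with sample overhead of order $1/\varepsilon^2$. Ben-David et al. [2023] enumerate subsets to learn distributions under additive contamination. In SSND, this method produces exponentially many candidates in $N$. It leaves a remainder of order $\sqrt{N/(\pi^2n)}$, up to logarithms, and gives the exponent $a/(1+2a)$. We also enumerate, but only over about $N^2/(\pi^2n)$ positions. Our first lower bound borrows from Ben-David et al. [2023] the idea of rare observations that reveal the answer.

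*Label noise:* Cannings et al. [2020] study when particular classifiers keep their rates under label noise. Reeve and Kabán [2019] show that unknown noise probabilities can slow the minimax rate of misclassification in smoothness classes. Proposition 7 is a related effect for the Neyman-Pearson criterion, although here the optimal detector does not depend on $\pi$.

## 3 A reduction to supervised learning

Let $\mathcal X$ be any measurable space. We allow randomized detectors, that is, measurable functions $f:\mathcal X\to[0,1]$. Writing $Pf=\int f\,dP$, the false positive and false negative rates are $R_0(f)=P_0f$ and $R_1(f)=1-P_1f$. Following Scott [2007], we combine them into the convex criterion

$$\Phi_\alpha(f)=R_1(f)+\alpha^{-1}(R_0(f)-\alpha)_+=\max_{0\le\lambda\le1/\alpha}\big\{R_1(f)+\lambda(R_0(f)-\alpha)\big\}.\tag{1}$$

For a class $\mathcal F$, let $R^*_{1,\alpha}(\mathcal F)=\inf\{R_1(f):f\in\mathcal F,\ R_0(f)\le\alpha\}$. We omit $\mathcal F$ when it contains all detectors.

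A *supervised sample* of size $N$ is a sequence $S$ of $N$ independent pairs with law $P_0\otimes P_1$. A *supervised rule* is a sequence of jointly measurable functions $A_N(S,x)\in[0,1]$. Its mean detector $\bar f_N(x)=E\,A_N(S,x)$ has error rates equal to the expected error rates of the rule. An *SSND rule* sees $n$ points from $P_0$ and $n$ from $P_X$. Set

$$\Delta(N,\pi)=\frac{N}{\pi^2n}+\frac1{\pi\sqrt n}.$$

**Theorem 1** *There is an absolute constant $C$ with the following property. For every supervised rule, $\alpha\in(0,1)$ and $n\ge3$, there is an SSND rule $\widehat f$ such that, for all $P_0$, $P_1$ and $\pi\in(0,1]$, with probability at least $1-1/n$,*

$$R_0(\widehat f)\le\alpha\qquad\text{and}\qquad R_1(\widehat f)\le\min_{N\ge1}\Big\{\Phi_\alpha(\bar f_N)+\frac{C(\log n)^C}{\alpha}\,\Delta(N,\pi)\Big\}.$$

The proof is in Appendix A. From now on, $x\lesssim y$ means $x\le C(\log n)^Cy$ for some absolute constant $C$. For a nonnegative sequence $r$, define

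$$\widetilde r(x)=\inf_{N\ge1}\{r(N)+N/x\}.$$

**Corollary 2** *Let $\mathcal M$ be any set of pairs $(P_0,P_1)$, and let $\mathcal F$ be any class containing the zero detector. Suppose a supervised rule satisfies $E\,\Phi_\alpha(A_N)-R^*_{1,\alpha}(\mathcal F)\le r(N)$ on $\mathcal M$ for all $N$. Then on $\mathcal M$, for every $\pi>0$,*

$$E\,\Phi_\alpha(\widehat f)-R^*_{1,\alpha}(\mathcal F)\lesssim\alpha^{-1}\big(\widetilde r(\pi^2n)+(\pi^2n)^{-1/2}\big).$$

**Proof** By convexity, $\Phi_\alpha(\bar f_N)\le E\,\Phi_\alpha(A_N)$. Since $\Phi_\alpha\le1/\alpha$, the exceptional event in Theorem 1 contributes at most $1/(\alpha n)$. ■

If $r(N)=N^{-a}$, then $\widetilde r(x)$ is of order $x^{-a/(1+a)}$ for $x\ge1$. This gives the exponent in the abstract.

## 4 Removing almost all of the contamination

### 4.1 A contraction inequality

Extrapolating from $P_0$ through $P_X$ gives

$$Q=tP_X-(t-1)P_0=(1-\zeta)P_1+\zeta P_0,\qquad\zeta=1-t\pi.$$

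Let $\widehat Q=t\widehat P_X-(t-1)\widehat P_0$, where the empirical measures use $\nu$ points each. This signed measure has total mass one and is unbiased for $Q$. Stopping at $\zeta>0$ makes $Q$ dominate a multiple of each sampling distribution, which has the following consequence.

**Lemma 3** *Let $q\ge2$ be even, $0<\zeta\le1/2$, and $\nu\ge128q^4/(\pi^2\zeta)$. Then $E|\widehat Qa|^q\le Q|a|^q$ for every bounded measurable $a$.*

**Proof** Put $u=a-Qa$ and $\eta=1/(4q^2)$. The variable $U=\widehat Qu$ is a sum of $2\nu$ independent centered terms $\xi_i$. We have $t,|t-1|\le1/\pi$ and $P_0,P_X\le Q/\zeta$. Hence, for $k\ge2$,

$$\sum_iE|\xi_i|^k\le\frac{2\nu}{\zeta}\Big(\frac2{\pi\nu}\Big)^kQ|u|^k\le\eta^k\,Q|u|^k.$$

In particular, $EU^2\le\eta^2Qu^2$. Expand $EU^q$ and group the terms according to which indices coincide. There are at most $q^q$ patterns, and those with an unrepeated index vanish. Using $Q|u|^k\le(Qu^q)^{k/q}$, we obtain $EU^q\le(q\eta)^qQu^q$. This settles the case $Qa=0$.

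Otherwise, rescale so that $Qa=1$. With $\psi(y)=(1+y)^q-1-qy$, the claim becomes $E\psi(U)\le Q\psi(u)$. We use

$$\max\{y^2,(y/2)^q\}\le\psi(y)\le(qy)^2+(qy)^q.$$

The upper bound follows from the binomial expansion, since $\sum_{k\ge2}1/k!<1$. Bernoulli's inequality applied to $(1+2y+y^2)^{q/2}$ gives $\psi(y)\ge y^2$, which proves the lower bound for $|y|\le2$. For $y>2$ we also have $\psi(y)\ge y^q$, and for $y<-2$ we also have $\psi(y)\ge(1+y)^q\ge(y/2)^q$. Therefore

$$E\psi(U)\le(q\eta)^2Qu^2+4^{-q}Qu^q\le\Big(\frac1{16q^2}+2^{-q}\Big)Q\psi(u).\qquad■$$

Because the constant is exactly one, the inequality survives any number of tensor products.

### 4.2 Functions of a whole sample

We may assume that $n$ exceeds an absolute constant, since otherwise the zero detector satisfies Theorem 1. Set

$$q=2\lceil100\log n\rceil,\qquad\tau=e^{-q^2},\qquad m=\lfloor n/5\rfloor,\qquad\mathcal T=\{i/n:0\le i\le n^2\}.$$

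Divide the data into five *parts*, each with $m$ nominal and $m$ unlabeled points. Given a guess $\tilde\pi\in(0,1]$ for $\pi$, define

$$M_{\max}=\frac{\tilde\pi^2m}{2^{20}q^5},\qquad d(M)=\Big\lceil q^2+\frac{M^2}{2M_{\max}}\Big\rceil.$$

Call an integer $M$ *admissible* if $4q^2\le M\le M_{\max}$. In that case $d=d(M)$ satisfies

$$d\le M,\qquad\sqrt{d/n}\lesssim\tilde\pi\,\Delta(M,\tilde\pi).\tag{2}$$

For admissible $M$, cut one part into $L=40qM$ blocks. Block $i$ has $\nu=\lfloor m/L\rfloor-1\ge m/(2L)$ points of each kind, and one more nominal point $x_i'$. For $t\in\mathcal T$, form $\widehat Q_i$ from block $i$, and let

$$\widehat\Pi_t=\bigotimes_{i=1}^L\big(\delta_{x_i'}\otimes\widehat Q_i\big).$$

A function of fewer than $L$ pairs is regarded as a function of all $L$.

Suppose that $\pi\ge\tilde\pi$. The values of $t$ for which $d/(40M)\le\zeta\le d/(20M)$ form an interval in $[0,n]$ of length at least $1/n$. Fix a point of $\mathcal T$ in this interval, and call it the *correct* $t$. It has two properties.

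**(P1)** For bounded $a$, we have $E|\widehat\Pi_ta|^q\le(P_0\otimes Q)^{\otimes L}|a|^q$.

Indeed, $128q^4/(\pi^2\zeta)\le m/(100qM)\le\nu$. By Fubini's theorem, Lemma 3 can then be applied one coordinate at a time.

**(P2)** Let $Z\sim(P_0\otimes Q)^{\otimes(M+d)}$. Except with probability $\tau$, one of its at most $n^d$ subsequences $Z_I$ of length $M$ is a supervised sample.

More precisely, generate the draws from $Q$ with hidden labels. The number of nominal labels has mean at most $d/10$, so it exceeds $d$ with probability at most $(e/10)^d\le\tau$. When it does not, the first $M$ pairs labeled novel are, given the labels, i.i.d. with law $P_0\otimes P_1$.

The sample $Z$ is used only in the analysis. The learner does not know the correct $t$, and tries all of $\mathcal T$.

### 4.3 Two kinds of lists

Properties (P1) and (P2) yield two tools, both proved in the appendix. The first recovers, within a short list, any answers that a supervised sample determines reliably. The symbol $*$ marks points where no answer is required.

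**Lemma 4** *Let $M$ be admissible, and let $h(S,x)\in\{0,1\}$ be a measurable function of $M$ pairs and a point. From $h$ and parts 1 and 2, one can construct a list of sets with log-cardinality $\lesssim d(M)$ and the following property.*

*Suppose that $\pi\ge\tilde\pi$, and that a measurable $\varphi:\mathcal X\to\{0,1,*\}$ satisfies $P(h(S,x)\ne\varphi(x))\le\tau$ whenever $\varphi(x)\ne*$, where $S$ is a supervised sample. Then with probability at least $1-n^{-4}$, some set $B$ in the list satisfies*

$$(P_0+P_1)\{x:\varphi(x)\ne*,\ \mathbf 1_B(x)\ne\varphi(x)\}\lesssim\Delta(M,\tilde\pi).$$

The second tool reproduces the value of a linear criterion, even when the supervised output varies greatly between samples. The price is a slightly larger range. For $\beta\in[0,1]$, let $G_\beta=\beta P_X-(1-\beta)P_0$.

**Lemma 5** *Let $M$ be admissible. Let $h_i(S,x)\in[-1,1]$ be at most $n$ measurable functions of $M$ pairs and a point, all vanishing for $x$ outside a set $W$. From these functions, $\beta$, and parts 3 and 4, one can construct a list of at most $|\mathcal T|^2$ functions, vanishing outside $W$ and bounded in absolute value by $16/15$, with the following property.*

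*Suppose that $\pi\ge\tilde\pi$, and that $\max_iG_\beta h_i(S,\cdot)\ge v$ with probability at least $1-\tau$ for a supervised sample $S$. Then with probability at least $1-n^{-4}$, some $b$ in the list satisfies*

$$v-G_\beta b\lesssim\tilde\pi\,\Delta(M,\tilde\pi).$$

Lemma 5 cannot be applied directly to a detector, because its output could leave $[0,1]$. In the proof of Theorem 1, Lemma 4 first locates the points where $\bar f_N$ is at distance about $2^{-j}$ from $0$ or $1$. Lemma 5 is then applied there, inside an interval of width about $2^{-j}$. This takes about $2^j$ runs of the supervised rule, but the narrow interval scales the resulting error back down by $2^{-j}$.

## 5 Lower bounds

Throughout this section, $0<\alpha\le1/4$ and $\mathcal E(f)=\Phi_\alpha(f)-R^*_{1,\alpha}$. Every $P_1$ below vanishes on a set of positive $P_0$-measure. It is therefore a proper novelty distribution in the sense of Blanchard et al. [2009], and $\pi$ is identifiable.

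We use the following consequence of (1). Let $p_0,p_1$ be densities and $\lambda\in[0,1/\alpha]$. If $f^*=\mathbf 1\{p_1>\lambda p_0\}$ has $R_0(f^*)=\alpha$, then $f^*$ is optimal and

$$\mathcal E(f)\ge\int|p_1-\lambda p_0|\,|f-f^*|.\tag{3}$$

### 5.1 The loss in rate is unavoidable

**Theorem 6** *Let $r$ be nonincreasing, with $r(1)=1$ and $Nr(N)$ nondecreasing. There is a model $\mathcal M$, with a single nominal distribution, on which a supervised rule has $E\,\mathcal E(A_N)\le r(N)$ for all $N$. If $\pi\le1/2$ and $\pi^2n\ge1$, then every SSND rule, even one that knows $P_0$ and $\pi$, satisfies*

$$\sup_{\mathcal M}E\,\mathcal E(\widehat f)\ge\frac{\sqrt\alpha}{96}\,\widetilde r(\pi^2n).$$

For these sequences, $r(N)\ge1/N$ and hence $\widetilde r(x)\ge2/\sqrt x$. For fixed $\alpha$, Corollary 2 is thus sharp up to a power of $\log n$, jointly in $n$ and $\pi$. This covers $r(N)=N^{-a}$ for $0<a\le1$.

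**Proof** Let $\mathcal X=[0,1)\times\{1,2,3,4\}$, viewed as four layers. Give $P_0$ density $\alpha$ on layers 1 and 2, and $1/2-\alpha$ on layers 3 and 4. Take $0<\varepsilon\le1/3$ and a function $\sigma:[0,1)\to\{1,2\}$ that is constant on each of $D$ equal cells. Above $y\in[0,1)$, let $P_1$ have density

- $1/2$ on layer $\sigma(y)$,
- $1/2-\varepsilon$ on layer $3-\sigma(y)$,
- $\varepsilon$ on layer $\sigma(y)+2$, and zero on the remaining layer.

The model consists of all such pairs with $\min\{\varepsilon,D/N\}\le r(N)$ for every $N$. Taking $\lambda=(1-\varepsilon)/(2\alpha)$ in (3), we see that $f^*$ selects layer $\sigma(y)$, and

$$\mathcal E(f)\ge\frac\varepsilon2\int_{\text{layers }1,2}|f-f^*|.\tag{4}$$

A labeled novelty in layer 3 or 4 reveals $\sigma$ at its position. The supervised rule reads $\widehat\sigma(y)$ from the nearest such point, using $\widehat\sigma=1$ if there is none, and selects layer $\widehat\sigma(y)$. Its false positive rate is $\alpha$, and its loss is $\varepsilon$ times the measure of $\{\widehat\sigma\ne\sigma\}$. At distance $\delta$ from the boundary of a cell, it errs with probability at most $e^{-2\delta\varepsilon N}$. Integrating gives $E\,\mathcal E(A_N)\le\min\{\varepsilon,D/N\}\le r(N)$.

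For SSND we use Assouad's method [Tsybakov, 2009]. The density of $P_X$ is at least $\alpha/2$. Changing $\sigma$ on one cell changes this density by $\pi\varepsilon$ on all four layers above that cell. The $\chi^2$ divergence is therefore at most $8\pi^2\varepsilon^2/(\alpha D)$. If

$$D\ge16\pi^2n\varepsilon^2/\alpha,\tag{5}$$

Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$. For uniformly random $\sigma$, we then have $E|\widehat f-f^*|\ge1/4$ at every point of layers 1 and 2. By (4), the average loss is at least $\varepsilon/4$.

It remains to choose the parameters. Put $x=\pi^2n$, and let $N_0$ be the largest integer with $N_0\le xr(N_0)$. Then $\widetilde r(x)\le2r(N_0)$. Choose

$$\varepsilon=\sqrt\alpha\,r(N_0)/12,\qquad D=\lfloor N_0r(N_0)\rfloor\ge1.$$

These pairs belong to $\mathcal M$, because $\varepsilon\le r(N)$ for $N\le N_0$ and $D/N\le r(N)$ for $N\ge N_0$. Maximality gives $2N_0>xr(2N_0)\ge xr(N_0)/2$. Hence $D\ge xr(N_0)^2/8$, which implies (5). ■

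### 5.2 The cost of not knowing $\pi$

Supervised rates faster than $1/N$ bring no further gain in the worst case.

**Proposition 7** *There is a model on four points on which a supervised rule has $E\,\mathcal E(A_N)\le(3/4)^N$, and the following holds. If $\pi\le1/2$ and $\pi^2n\ge1$, then every SSND rule, even one that knows $P_0$, has*

$$E\,\mathcal E(\widehat f)\ge\frac{\sqrt\alpha}{26\,\pi\sqrt n}$$

*for some pair in the model and some novelty proportion in $\{\pi,2\pi\}$.*

**Proof** For each $0<\varepsilon\le1/2$, pair $P_0=(\alpha,\alpha,1-2\alpha-\varepsilon^2,\varepsilon^2)$ with each of

$$P_1=\Big(\tfrac{1+\varepsilon}2,\tfrac{1-\varepsilon}2,0,0\Big),\qquad P_1'=\tfrac12\Big(\tfrac{1-\varepsilon}2,\tfrac{1+\varepsilon}2,0,0\Big)+\tfrac12\big(\alpha,\alpha,1-2\alpha,0\big).$$

Apply (3) with $\lambda=1/(2\alpha)$ for $P_1$, and with $\lambda=1/(4\alpha)+1/2$ for $P_1'$. The optimal detectors select points 1 and 2, respectively. In both cases,

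$$\mathcal E(f)\ge\frac\varepsilon4\sum_{x=1,2}|f(x)-f^*(x)|.$$

The supervised rule selects point 2 if it sees a novelty at point 3, and selects point 1 otherwise. It errs with probability at most $(3/4)^N$.

Now mix $P_1$ in proportion $\pi$, and $P_1'$ in proportion $2\pi$. The mixtures differ by $\pi\varepsilon$ at points 1 and 2, and by $\pi\varepsilon^2$ at points 3 and 4. The first mixture dominates $P_0/2$, so the $\chi^2$ divergence is at most $5\pi^2\varepsilon^2/\alpha$. With $\varepsilon^2=\alpha/(10\pi^2n)$, the two laws of the data are within total variation distance $1/2$. The average loss is then at least $\varepsilon/8$. ■

## 6 Conclusions

Contamination preserves the optimal detectors, but it can slow the rate at which they are learned. For fixed $\alpha\le1/4$ and polynomial supervised rates, the worst possible change of exponent is from $a$ to $\min\{a/(1+a),1/2\}$. The upper bound holds for every supervised rule and every pair of distributions, and $\pi$ never has to be estimated.

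We have not matched the logarithmic factors or the dependence on $\alpha$. The detector is randomized, need not belong to the comparison class, and is found by exhaustive search. It would be useful to know which supervised rules admit an efficient version of the construction.

## Appendix A: Proofs

### Proof of Lemma 4

Let $k=\lfloor8d\log n\rfloor+1$. If $k>m$, then $1\lesssim\Delta(M,\tilde\pi)$ by (2), and any single set will do. Assume $k\le m$.

*The list.* Let $V$ be a sequence of labeled points $(x_i,y_i)$, and let $z$ be a sequence of $M+d$ pairs. Define

$$\mathcal I(V,z)=\{I:|I|=M,\ h(z_I,x_i)=y_i\text{ for all }i\}.$$

Let $g_V(z,x)$ be the average of $h(z_I,x)$ over $\mathcal I(V,z)$, or zero if this set is empty. With $K=20q$, put

$$a_V(z^1,\dots,z^K,x)=\mathbf 1\Big\{\frac1K\sum_{i=1}^Kg_V(z^i,x)>\frac12\Big\}.$$

This function uses $K(M+d)\le L$ pairs. The list consists of the sets

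$$B_{V,t}=\{x:\widehat\Pi_ta_V(\cdot,x)>1/2\},$$

where $\widehat\Pi_t$ is built from part 2, $t\in\mathcal T$, and $V$ ranges over sequences of at most $k$ points of part 1 with arbitrary labels. Its size is at most $|\mathcal T|(4m+1)^k$.

*A good sequence exists.* We use an averaged form of the halving argument [Littlestone, 1988]. Take the correct $t$, and let $Z$ be as in (P2), independent of the data. Call $x$ *bad* for $V$ if $\varphi(x)\ne*$ and $E_Z|g_V(Z,x)-\varphi(x)|>1/4$. Consider the potential

$$\Psi(V)=E_Z\log\max\{1,|\mathcal I(V,Z)|\}\in[0,d\log n].$$

If $V$ has at most $k$ points, each labeled by its value $\varphi\in\{0,1\}$, then by (P2) the set $\mathcal I(V,Z)$ is empty with probability at most $(k+1)\tau\le1/8$.

Appending $(x,\varphi(x))$ to $V$ removes the fraction $|g_V(Z,x)-\varphi(x)|$ of a nonempty $\mathcal I(V,Z)$. Unless the set becomes empty, its log-cardinality drops by at least this fraction. Appending a bad point therefore lowers $\Psi$ by at least $1/4-1/8=1/8$.

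Cut part 1 into $k$ batches, each with $\lfloor m/k\rfloor$ points of both kinds. Start from the empty sequence. At step $i$, append a bad point from batch $i$ if there is one, and stop otherwise. The range of $\Psi$ forces a stop by step $k$. A set of mass greater than $2kq/m$ under $P_0$ or $P_X$ is missed by a fresh batch with probability at most $e^{-q}$. Thus, except with probability $ke^{-q}$, the bad set of the final $V$ has mass at most $2kq/m$ under each distribution.

*Extrapolation.* Fix this $V$. If $\varphi(x)\ne*$ and $x$ is not bad, Hoeffding's inequality shows that $a_V(\cdot,x)\ne\varphi(x)$ with probability at most $e^{-K/8}$ under $(P_0\otimes Q)^{\otimes L}$. Apply (P1) to $a_V(\cdot,x)-\varphi(x)$. Markov's inequality gives

$$P\big(\mathbf 1_{B_{V,t}}(x)\ne\varphi(x)\big)\le2^qe^{-K/8}\le e^{-q}.$$

Except with probability $2ne^{-q}$, these additional errors have $(P_0+P_X)$-mass at most $1/n$. The total error mass under $P_0+P_X$ is therefore $\lesssim d/n\le\sqrt{d/n}$. The claim follows from $P_1\le P_X/\tilde\pi$ and (2). ■

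### Proof of Lemma 5

*The list.* Let $\widehat G$ be the empirical version of $G_\beta$ from part 3. For a sequence $z$ of $M+d$ pairs, let $h_z$ maximize $\widehat G$ among the at most $n^{d+1}$ functions $h_i(z_I,\cdot)$, with ties broken in a fixed order. For positive $w\in\mathcal T$, define

$$a_w(z,\cdot)=\begin{cases}w\,h_z/\widehat Gh_z&\text{if }\widehat Gh_z\ge w,\\0&\text{otherwise,}\end{cases}$$

and put $a_0=0$. Then $|a_w|\le1$. Using part 4, let $b'(x)=\widehat\Pi_ta_w(\cdot,x)$, and let $b$ be $b'$ truncated to $[-16/15,16/15]$. The list consists of these functions for all $t,w\in\mathcal T$. They all vanish outside $W$.

*Accuracy.* Set

$$\varepsilon=\sqrt{2\big((d+1)\log n+q^2+1\big)/m}.$$

Then $1/n\le\varepsilon\lesssim\tilde\pi\Delta(M,\tilde\pi)$. If $v\le2\varepsilon$, the zero function suffices. Otherwise, take the correct $t$ and a grid point $w\in[v-2\varepsilon,v-\varepsilon]$.

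Let $Z$ be as in (P2), independent of the data. By Hoeffding's inequality, except with probability $\tau$, the functionals $\widehat G$ and $G_\beta$ differ by at most $\varepsilon$ on all the functions $h_i(Z_I,\cdot)$. Except with probability $2\tau$, one of these functions has $G_\beta$-value at least $v$. When both events hold, $\widehat Ga_w=w$ and $|G_\beta a_w-w|\le\varepsilon$. In all cases, $|G_\beta a_w-w|\le2$. Taking the $L^q$ norm over both part 3 and $Z$ gives

$$\|G_\beta a_w-w\|_q\le\varepsilon+2(3\tau)^{1/q}\le2\varepsilon.$$

By linearity, $G_\beta b'-w=\widehat\Pi_t(G_\beta a_w-w)$. Applying (P1) conditionally on part 3, we obtain

$$\|G_\beta b'-w\|_q\le2\varepsilon,\qquad\|b'(x)\|_q\le1\quad\text{for every }x.$$

The first bound gives $G_\beta b'\ge w-4\varepsilon$, except with probability $2^{-q}$. The second gives

$$E|b(x)-b'(x)|\le(15/16)^{q-1}\le n^{-12},$$

so $|G_\beta b-G_\beta b'|\le1/n$ except with probability $n^{-11}$. Hence $G_\beta b\ge v-7\varepsilon$ with the required probability. ■

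### Proof of Theorem 1

For $N\ge1$ and $\tilde\pi\in\{1,1/2,1/4,\dots\}$, let $J$ be the largest integer with

$$32q^4N2^J\le M_{\max}.$$

Write $\Delta=\Delta(N,\tilde\pi)$ and $\bar f=\bar f_N$. Then $J\le\log_2n$ and $2^{-J}\lesssim\Delta$. Call $(N,\tilde\pi)$ *active* if $J\ge2$. There are at most $n^2$ active pairs.

Steps 1–3 construct a class of detectors for each active pair. The accuracy claims in those steps assume $\pi/2<\tilde\pi\le\pi$, in which case $\Delta\le4\Delta(N,\pi)$. Step 4 selects among the classes.

**Step 1: Locating the scale of $\bar f$.** For $1\le j\le J$, let $A^{(j)}$ be the average of $32q^22^j$ independent runs of $A_N$. It uses a supervised sample of admissible size $M_j=32q^22^jN$. For $s\in\{0,1\}$ and a point $x$, put

$$p=2^{-j},\qquad u_s=|\bar f(x)-s|,\qquad Y=|A^{(j)}(x)-s|.$$

The variable $Y$ is an average of $32q^2/p$ independent $[0,1]$-valued variables with mean $u_s$. By the multiplicative Chernoff bounds, each of the following events has probability at most $\tau$ under the stated condition:

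$$\begin{aligned}&Y>3p/4\ \text{ if }u_s\le p/2,&\qquad&Y\le3p/4\ \text{ if }u_s\ge p,\\&Y<p/8\ \text{ if }u_s\ge p/4,&&Y>2p\ \text{ if }u_s\le p.\end{aligned}\tag{6}$$

For each $s$ and $2\le j\le J$, apply Lemma 4 to $h=\mathbf 1\{Y\le3p/4\}$. Take $\varphi=1$ where $u_s\le p/2$, $\varphi=0$ where $u_s\ge p$, and $\varphi=*$ elsewhere. Except with probability $2Jn^{-4}$, the lists contain *good* sets $B_{s,j}$, whose error sets $E_{s,j}$ satisfy

$$(P_0+P_1)(E_{s,j})\lesssim2^j\Delta.\tag{7}$$

Any choice of sets from the lists partitions $\mathcal X$ as follows. Points outside $B_{0,2}\cup B_{1,2}$ form the *middle* region, which has level 1. Every other point has side $s=0$ if it lies in $B_{0,2}$, and side $s=1$ otherwise. Its level is the largest $j\le J$ for which it lies in $B_{s,2}\cap\dots\cap B_{s,j}$. Points with the same side and level form a region.

Assign to each region $W$ an interval $[c_W-\rho_W,c_W+\rho_W]$:

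- the middle region gets $[1/16,15/16]$;
- side $s$ and level $2\le j<J$ gets $\{y\in[0,1]:2^{-j}/8\le|y-s|\le2\cdot2^{-j}\}$;
- side $s$ and level $J$ gets the single point $s$.

At level $j$ we have $\rho_W\le2^{-j}$. Each interval stays inside $[0,1]$ when dilated by $16/15$ about its center.

On a region of level $j$, let $A_W$ be $A^{(j)}$ truncated to the interval of $W$. Define $f^\circ=E\,A_W$ on $W$, where the expectation is over the supervised sample. For the good sets, we claim that

$$|f^\circ-\bar f|\le2^{-J}+2\tau+4\sum_{s,j}2^{-j}\mathbf 1_{E_{s,j}}.\tag{8}$$

Suppose first that none of the sets errs at $x$. In the middle region, $u_0,u_1>1/8$. At side $s$ and level $j<J$, we have $2^{-j}/4<u_s<2^{-j}$. In both cases, (6) shows that truncation occurs with probability at most $2\tau$. At level $J$, we have $u_s<2^{-J}$.

Otherwise, let $j$ be the least level at which a set errs at $x$. If $j=2$, then (8) is trivial. If $j>2$ and $x$ has level at most $j-2$, the preceding argument still applies, because it uses only sets of levels below $j$. In the remaining case, $x$ lies in $B_{s,j-1}$, which does not err at $x$. Then $\bar f(x)$ and $f^\circ(x)$ both lie in $[0,1]$ within $4\cdot2^{-j}$ of $s$. This proves (8). Combining it with (7) gives

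$$(P_0+P_1)|f^\circ-\bar f|\lesssim\Delta.\tag{9}$$

**Step 2: Matching each linear criterion.** Condition on parts 1 and 2. Fix $\beta\in\mathcal T\cap[0,1]$ and a region $W$ of level $j<J$. Consider the random function

$$H=\mathbf 1_W\,(A_W-c_W)/\rho_W,$$

which takes values in $[-1,1]$. Its upper quantiles $v_l=\sup\{v:P(G_\beta H\ge v)\ge2^{-l}\}$ satisfy $P(G_\beta H\ge v_l)\ge2^{-l}$. Integrating the quantile function over dyadic intervals gives

$$E\,G_\beta H\le\sum_{l\ge1}2^{-l}v_l\le\sum_{l=1}^{J-j}2^{-l}v_l+2^{j-J}\|G_\beta\|,\tag{10}$$

where $\|G_\beta\|=\sup_{|g|\le1}|G_\beta g|$.

Among $q^22^l$ independent copies of $H$, one reaches the value $v_l$, except with probability $\tau$. These copies use a supervised sample of size $32q^4N2^{j+l}$, which is admissible for $l\le J-j$. Apply Lemma 5 to them. Except with probability $n^{-4}$, its list contains a function $b_{W,l}$ with

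$$v_l-G_\beta b_{W,l}\lesssim2^{j+l}\tilde\pi\Delta.\tag{11}$$

Define

$$f=\sum_W\Big(c_W\mathbf 1_W+\rho_W\sum_{l=1}^{J-j(W)}2^{-l}b_{W,l}\Big),\tag{12}$$

where $j(W)$ is the level of $W$. Since $|b_{W,l}|\le16/15$, this function takes values in $[0,1]$ for every choice from the lists. Let $\mathcal G(N,\tilde\pi)$ be the convex hull of the constants $0$ and $1$ and of all functions (12), over all choices of the sets, of $\beta$, and of the functions $b_{W,l}$. This class is constructed from the supervised rule and parts 1–4 alone.

Take the good sets, and a union bound over $\beta$, $W$ and $l$. Except with probability $2J^2(n+1)n^{-4}$, inequalities (10) and (11) show that for each grid value $\beta$, some $f\in\mathcal G(N,\tilde\pi)$ satisfies

$$G_\beta f^\circ-G_\beta f\lesssim\tilde\pi\Delta+2^{-J}\|G_\beta\|.\tag{13}$$

**Step 3: Passing to the Neyman-Pearson criterion.** For $\lambda\in[0,1/\alpha]$, we have

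$$P_1-\lambda P_0=\kappa\,G_{\beta^*},\qquad\kappa=\frac{2-\pi+\pi\lambda}{\pi}\le\frac3{\alpha\pi},\qquad\beta^*=\frac1{\pi\kappa}\in(0,1].$$

Choose a grid value $\beta$ within $1/n$ of $\beta^*$. On functions bounded by one, $\kappa G_\beta$ differs from $P_1-\lambda P_0$ by at most $2\kappa/n\le6\Delta/\alpha$. In particular, $\kappa\|G_\beta\|\le(2+6\Delta)/\alpha$. Multiplying (13) by $\kappa$ and using (9), we find for every $\lambda$ some $f\in\mathcal G(N,\tilde\pi)$ with

$$(P_1-\lambda P_0)(\bar f-f)\lesssim\Delta/\alpha.$$

The class is the convex hull of a finite set, and the expression maximized in (1) is affine in each of $f$ and $\lambda$. By the minimax theorem, a single $f'$ in the class satisfies $\Phi_\alpha(f')-\Phi_\alpha(\bar f)\lesssim\Delta/\alpha$.

If $R_0(f')>\alpha$, multiply $f'$ by $\alpha/R_0(f')$. This raises $R_1$ by at most $(R_0(f')-\alpha)/\alpha$. If $R_0(f')<\alpha$, mix $f'$ with the constant one, which does not raise $R_1$. In either case we obtain $f''\in\mathcal G(N,\tilde\pi)$ with

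$$R_0(f'')=\alpha,\qquad R_1(f'')-\Phi_\alpha(\bar f)\lesssim\Delta/\alpha.\tag{14}$$

**Step 4: Selection.** Write a function (12) as

$$f=\mathbf 1\{\text{side}=1\}+\sum_W\mathbf 1_W\,(f-s_W),$$

where $s_W$ is the side of $W$, taken to be zero for the middle region. The first term ranges over a set of log-cardinality $\lesssim d(M_2)$. A term of level $J$ is zero.

A term of level $j<J$ is bounded in absolute value by $3\cdot2^{-j}$. It is determined by the sets of levels at most $j+1$, by $\beta$, and by at most $J$ choices from lists of size $|\mathcal T|^2$. It therefore ranges over a set of log-cardinality $\lesssim d(M_{j+1})$. By (2),

$$2^{-j}\sqrt{d(M_{j+1})/n}\lesssim\tilde\pi\Delta.$$

Let $\widehat P_0$ and $\widehat P_X$ now denote the empirical measures of part 5. Apply Hoeffding's inequality and a union bound to each term, and sum. This gives a deterministic number $\gamma(N,\tilde\pi)\lesssim\tilde\pi\Delta(N,\tilde\pi)$ such that, except with probability $n^{-4}$,

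$$|\widehat P_0f-P_0f|,\ |\widehat P_Xf-P_Xf|\le\gamma(N,\tilde\pi)\qquad\text{for all }f\in\mathcal G(N,\tilde\pi).\tag{15}$$

The bound passes to the convex hull by linearity. It uses only the sizes of the lists, so it holds whether or not $\tilde\pi$ is a good guess. Except with probability $n^{-2}$, it holds for all active pairs.

Define $\widehat f$ by maximizing $\widehat P_Xf-\gamma(N,\tilde\pi)$ over active pairs and $f\in\mathcal G(N,\tilde\pi)$, subject to

$$\widehat P_0f+\gamma(N,\tilde\pi)\le\alpha.$$

Output zero if nothing is feasible. On the event (15), $R_0(\widehat f)\le\alpha$.

Finally, take the $N$ attaining the minimum in the theorem and the guess with $\pi/2<\tilde\pi\le\pi$. If this pair is inactive, or if its $\gamma$ exceeds $\alpha/2$, then $1\lesssim\Delta/\alpha$ and the bound on $R_1$ is trivial. Otherwise, $(1-2\gamma/\alpha)f''$ is feasible, and so

$$P_X\widehat f\ge(1-2\gamma/\alpha)P_Xf''-2\gamma\ge P_Xf''-4\gamma/\alpha.$$

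As in Theorem 1 of Blanchard et al. [2009], the identity $\pi P_1=P_X-(1-\pi)P_0$ and the inequality $P_0\widehat f\le P_0f''$ now give

$$R_1(\widehat f)\le R_1(f'')+\frac{4\gamma}{\alpha\pi}.$$

Together with (14), this is the claimed bound. The total failure probability is at most $2Jn^{-4}+2J^2(n+1)n^{-4}+n^{-2}\le1/n$. ■
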